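# Global convergence of higher order and inexact methods on random quadratic systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Systems of quadratic equations; Newton's method; Halley class; Inexact methods; Average-case analysis

## Abstract

The methods in the Halley class solve a quadratic model approximately. We study their behavior far from a solution, for $n$ real quadratic equations in $N$ unknowns whose second-degree coefficients are independent standard normal variables.

First, let $N-n=o(n)$, and let the Jacobian at the starting point have orthogonal rows of length $\sqrt n$. As $n\to\infty$, Newton's method and the Halley class with $0\le\alpha\le1$ share a sharp threshold. If the first Newton step has a fixed length below $1/2$, they converge with high probability, and we determine their limiting errors. Above $1/2$ they reach an asymptotically singular matrix.

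Our main result is an inexact method with no threshold. For arbitrary constant and linear terms and $N\ge n+C\log N$, it enters the region of quadratic convergence of a real zero in $O(\log N)$ iterations, with high probability. For Gaussian quadratic forms, the best earlier polynomial-time guarantee known to us needs of order $\sqrt{N\log N}$ spare unknowns. The main result does not cover square systems.

## 1. Introduction

We are concerned with the system

$$F(x)=c+Ax+B(x,x)=0, \tag{1}$$

where $F:\mathbb R^N\to\mathbb R^n$, $N\ge n$, and $B$ is symmetric and bilinear. Every quadratic Taylor model has this form. Steihaug and Suleiman [14] showed that the local order of a method is governed by how accurately it solves this model. Their analysis applies when $c$ is so small that (1) is nearly linear. We ask how far their methods reach on a typical large system, and whether (1) can be solved at comparable cost beyond that range.

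Let $M^+$ denote the pseudoinverse, so that underdetermined linear systems are solved with minimum norm. For (1), the Halley class [8] has the two-stage form [7]

$$s^{(1)}=-F'(x)^+F(x),\qquad s^{(2)}=-F'(x+\alpha s^{(1)})^+B(s^{(1)},s^{(1)}), \tag{2}$$

with new iterate $x+s^{(1)}+s^{(2)}$. The values $\alpha=0,\frac12,1$ give the Chebyshev, Halley and super-Halley methods. The modified class of [14] reuses the first factorization. It takes $s^{(2)}=w_j$, where

$$w_0=0,\qquad w_l=-F'(x)^+\big(B(s^{(1)},s^{(1)})+2\alpha B(s^{(1)},w_{l-1})\big). \tag{3}$$

The choice $j=0$ is Newton's method. All iterations below start at $x_0=0$, and $B$ is Gaussian.

Our first result assumes $N-n=o(n)$, $AA^T=nI$ and $0\le\alpha\le1$. Let $h$ be the squared length of the first Newton step. As $n\to\infty$, all these methods converge for $h<1/4$ and meet an asymptotically singular matrix for $h>1/4$. Kantorovich's condition gives at most $h\le1/16$ in this setting. For Newton's method and for $\alpha\in\{0,1\}$, the limiting squared error equals the error of the same method on the scalar equation $q=h+q^2$.

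The second result removes the threshold. We damp and regularize the Newton step and add a vector from the null space of the Jacobian. If $N-n\ge C\log N$, then with high probability $O(\log N)$ such steps produce a point from which Newton's method converges quadratically. Neither the count nor the probability bound depends on $A$ or $c$. In particular, $A$ may be singular or zero.

Finding a zero of a Gaussian polynomial system is Smale's 17th problem. Over the complex numbers it is solved by continuation methods with polynomially many steps [4,9], but these do not produce real zeros. Over the reals, and for bounded degree, Montanari and Subag [11] gave a polynomial-time algorithm that needs of order $\sqrt{N\log N}$ more unknowns than equations. For degree two we reduce this gap to order $\log N$, and we need only $O(\log N)$ Jacobians. The hardness results in [12] concern solutions constrained to a sphere and do not apply to (1).

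Several of our tools have earlier sources. Gaussian conditioning along an iteration goes back to [5], and the use of mutually orthogonal steps to [15]. Tree expansions were used for Newton's method in [6] and for iterations with random matrices in [3]. Following a resolvent along characteristics is a technique from random matrix theory, see [13].

Section 2 describes the random model. Section 3 treats the Halley class. Section 4, which can be read independently of Section 3, gives the inexact method and its rate of convergence. Section 5 evaluates the limiting errors in an example.

## 2. Framework for random quadratic systems

**Standard Assumptions 1.** The matrix $A$ and the vector $c\ne0$ are deterministic. The components of $B$ are $B_i(x,x)=\sum_{a,b}\beta_{iab}x_ax_b$, with independent standard normal $\beta_{iab}$.

Norms are Euclidean or induced by the Euclidean norm. We write $\preceq$ for the order on symmetric matrices, and $\sigma_{\min}$ for the $n$th singular value of a matrix with $n$ rows. For an orthonormal basis $u_1,\dots,u_N$ put

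$$g_{aa}=B(u_a,u_a),\qquad g_{ab}=\sqrt2\,B(u_a,u_b)\quad(a<b).$$

**Lemma 1.** *Let $u_1,u_2,\dots$ be orthonormal, and let $U_k$ be the span of the first $k$. Let $\mathcal F_k$ record $u_1,\dots,u_k$ and the restriction of $B$ to*

*(a) $U_k\times U_k$, or (b) $U_k\times\mathbb R^N$.*

*Assume that each $u_{k+1}$ is determined by $\mathcal F_k$, and complete the basis using only $\mathcal F_k$. Given $\mathcal F_k$, the unrecorded vectors $g_{ab}$ are independent and standard normal in $\mathbb R^n$.*

*Moreover, $\|B\|\le C_0\sqrt N$ with probability at least $1-e^{-N}$, where $C_0$ is an absolute constant.*

**Proof.** In a fixed basis the $g_{ab}$ are independent and standard normal. An orthogonal change of basis that fixes $U_k$ acts orthogonally on the unrecorded coefficients, so it preserves their conditional law. The first claim follows by induction.

For unit vectors $y,u,v$, the variable $y^TB(u,v)$ is normal with variance at most one. Its supremum is at most four times its maximum over three $1/4$-nets, each with at most $9^N$ points. A union bound gives the second claim. ∎

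## 3. Convergence of the Halley class

In this section $n\to\infty$, and

$$N-n=o(n),\qquad AA^T=nI,\qquad \|c\|^2=hn \tag{4}$$

for a fixed $h>0$. Limits are in probability, and "whp" means with probability tending to one. After rotating the variables and dividing $F$ by $\sqrt n$, we may write

$$F(x)=[I\ \,0]\,x-b-\mathcal B(x,x),\qquad \|b\|^2=h,\qquad \mathcal B=-B/\sqrt n. \tag{5}$$

We identify $\mathbb R^n$ with the first $n$ coordinates of $\mathbb R^N$. By Lemma 1, $\|\mathcal B\|$ is bounded whp.

We first construct the limit of this system. A *tree* is either the leaf $\bullet$ or an unordered pair $[\tau,\nu]$ of trees. Define weights by

$$\pi_\bullet=h,\qquad \pi_{[\tau,\tau]}=\pi_\tau^2,\qquad \pi_{[\tau,\nu]}=2\pi_\tau\pi_\nu\quad(\tau\ne\nu).$$

Raising a bound on the height by one changes the total weight from $q$ to $h+q^2$. Hence $\sum\pi_\tau$ equals $q^*=(1-\sqrt{1-4h})/2$ for $h\le1/4$, and it is infinite for $h>1/4$.

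For formal series $u=\sum u_\tau e_\tau$ define a product by

$$(u*v)_\bullet=0,\qquad (u*v)_{[\tau,\nu]}=\tfrac12(u_\tau v_\nu+u_\nu v_\tau).$$

The series $\mathbf 1=\sum e_\tau$ solves $x=e_\bullet+x*x$. Let $\mathcal H$ be the Hilbert space with norm $\|u\|^2=\sum u_\tau^2\pi_\tau$, and put $X_wu=2w*u$. Direct expansion gives

$$\|X_wu\|^2=2\|w\|^2\|u\|^2+2\langle w,u\rangle^2. \tag{6}$$

Let $\iota$ be the linear map from finite sums to $\mathbb R^n$ with $\iota e_\bullet=b$ and $\iota(u*v)=\mathcal B(\iota u,\iota v)$.

**Lemma 2.** *For every finite sum $u$, $\|\iota u\|\to\|u\|$.*

**Proof.** List the trees $\tau_1,\tau_2,\dots$ by increasing number of leaves, and orthonormalize their images to obtain $u_1,u_2,\dots$. Lemma 1(a) applies, so the corresponding $g_{ab}$ are independent and standard normal.

Suppose that $\iota e_{\tau_i}=\sqrt{\pi_{\tau_i}}\,u_i+o(1)$ for $i\le k$. For $2\le i\le k+1$ and $\tau_i=[\tau_a,\tau_b]$ it follows that

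$$\iota e_{\tau_i}=-\sqrt{\pi_{\tau_i}/n}\;g_{ab}+o(1).$$

Different trees give different pairs of indices. By the law of large numbers, the first $k+1$ images are asymptotically orthogonal with squared norms $\pi_{\tau_i}$. This completes the induction. ∎

A sequence of random vectors $y^{(n)}$ *represents* $y\in\mathcal H$ if, for every $\epsilon>0$, some finite sum $y'$ satisfies $\|y-y'\|\le\epsilon$ and $\|y^{(n)}-\iota y'\|\le\epsilon$ whp. In that case $\|y^{(n)}\|\to\|y\|$. Representation is preserved by linear combinations and by $\mathcal B$. The next lemma treats linear solves.

**Lemma 3.** *Let $w^{(n)}\in\mathbb R^N$ and $r^{(n)}\in\mathbb R^n$ represent $w$ and $r$.*

1. *If $\|w\|^2<1/2$, then $F'(w^{(n)})^+r^{(n)}$ represents $(I-X_w)^{-1}r$. Also, whp $\sigma_{\min}(F'(w^{(n)}))$ exceeds a positive constant, which can be chosen uniformly in a neighborhood of $w$.*
2. *If $\|w\|^2\ge1/2$, then $\sigma_{\min}(F'(w^{(n)}))\to0$.*

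**Proof.** We use two known facts about an $n\times n$ matrix $G$ with independent normal entries of mean zero and variance $1/n$. First, $\|G^i\|\le i+1+o(1)$ for fixed $i$ [2]. Second, for fixed $\rho>1$ and $\epsilon>0$, a positive limiting fraction of the singular values of $I-\rho G$ lies in $[0,\epsilon]$ [1, Section 4].

Put $\rho=\sqrt2\|w\|$. The series $X_w^iu$ involves only trees with more than $i$ leaves, and the projection of $w$ onto those trees tends to zero as $i\to\infty$. By (6), the spectral radius of $X_w$ is therefore at most $\rho$.

Suppose for now that $w$ is a finite sum. Let $X=2\mathcal B(\iota w,\cdot)$ act on $\mathbb R^n$. Let $P$ be the orthogonal projection onto a space $U_k$ from Lemma 2 that contains $\iota w$, and put $Y=X(I-P)$. By Lemma 1(a), the restriction of $X$ to $U_k^\perp$ is conditionally Gaussian, with variance $(\rho^2+o(1))/n$. The first fact, applied to its compression to $U_k^\perp$, gives $\|Y^i\|\le(2i+1)\rho^i+o(1)$. Lemma 2 gives $\|X^iP\|\le\|X_w^i\|+o(1)$. Since $X^l=Y^l+\sum_{i=1}^lX^iPY^{l-i}$,

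$$\|X^l\|\le\Gamma_l(w)+o(1),\qquad \Gamma_l(w)=\sum_{i=0}^l\|X_w^i\|\,(2l-2i+1)\rho^{l-i}. \tag{7}$$

Now let $w\in\mathcal H$ with $\rho<1$, and choose $l$ with $\Gamma_l(w)<1/4$. The function $\Gamma_l$ is continuous. Hence, for every finite $w'$ near $w$, the matrix $X$ belonging to $w'$ satisfies $\|X^l\|\le1/2$ whp. Its Neumann series converges at a rate independent of $w'$. Thus $(I-X)^{-1}$ is uniformly bounded, and for finite $r'$ the vector $s=(I-X)^{-1}\iota r'$ represents $(I-X_{w'})^{-1}r'$.

Write $F'(\iota w')=[I-X\ \ D]$ and $y=(I-X)^{-T}s$. The minimum-norm solution is the projection of $(s,0)$ onto the row space. That space contains $(s,D^Ty)$, so the projection moves $(s,0)$ by at most $\|D^Ty\|$. Given $B$ on $\mathbb R^n\times\mathbb R^n$, the $o(n)$ columns of $D$ are Gaussian with variance $O(1/n)$. Hence $D^Ty\to0$. The pseudoinverse is Lipschitz where $\sigma_{\min}$ is bounded below, so part 1 follows on letting $w'\to w$ and $r'\to r$.

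For part 2, approximate $w$ by a finite $w'$ with $\rho'=\sqrt2\|w'\|>1$. Then $X$ equals $\rho'G$ up to a matrix of bounded rank and a matrix of norm $o(1)$. By the second fact and interlacing, the $o(n)$ columns of $D$ cannot remove all singular values below $2\epsilon$. Let $\epsilon\to0$ and $w'\to w$. ∎

The operator $X_w$ increases the number of leaves, so $I-X_w$ is always invertible on formal series. Thus (2) and (3) can be applied to $x=e_\bullet+x*x$, starting at zero. Call the iterates $\xi_k$. Let $q_k$ be the iterates of the same method for $q=h+q^2$, with $q_0=0$. Finally, put

$$r(h)=\min_{q\ge0}\big(\sqrt{h+q^2}-\sqrt q\big),$$

which is positive for $h>1/4$.

**Theorem 1.** *Assume the Standard Assumptions 1 and (4), with $F$ normalized as in (5). Fix a method (2) or (3) with $0\le\alpha\le1$.*

1. *If $h<1/4$, then whp the iterates converge to a zero $x^*$ of $F$. For every fixed $k$,*
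$$\|x_k-x^*\|^2\to\sum_\tau(1-\xi_{k,\tau})^2\pi_\tau\le q^*-q_k. \tag{8}$$
*Equality holds on the right for Newton's method and for $\alpha\in\{0,1\}$.*
2. *If $h>1/4$, there is an iteration $k$, independent of $n$, in which a coefficient matrix has $\sigma_{\min}\to0$. For all $i\le k$, $\|F(x_i)\|\ge r(h)-o(1)$.*

**Proof.** Inequalities between series are understood coefficientwise. We show by induction that $\xi=\xi_k$ satisfies $0\le\xi\le\mathbf 1$ and $r=e_\bullet+\xi*\xi-\xi\ge0$.

The operator $V=(I-X_\xi)^{-1}$ preserves nonnegativity. With $u=\mathbf 1-\xi$ and $s=s^{(1)}$ we have

$$s=Vr,\qquad u=s+V(u*u),\qquad w_l=V(s*s+2\alpha\,s*w_{l-1}).$$

It follows by induction on $l$ that $0\le w_{l-1}\le w_l$ and $s+w_l\le u$. The new residual is $s*s$ for $j=0$. For $j\ge1$ it is

$$(s+w_j)*(s+w_j)-s*s-2\alpha\,s*w_{j-1}\ge0.$$

Method (2) is the coefficientwise limit $j\to\infty$. This proves the claim. Also $\xi_{k+1}\ge e_\bullet+\xi_k*\xi_k$, so each coefficient of $\xi_k$ is eventually one.

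Let $h<1/4$. Every point at which a Jacobian is taken lies between $0$ and $\mathbf 1$, so its squared norm is at most $q^*<1/2$. By Lemma 3, $x_k$ represents $\xi_k$. Moreover, $\xi_k\to\mathbf 1$ in $\mathcal H$.

For large fixed $k$, the residual $\|F(x_k)\|$ is therefore as small as we wish whp, while $\sigma_{\min}(F'(x_k))$ has a lower bound independent of $k$. Near such a point a step has length $O(\|F\|)$ and leaves a residual $O(\|F\|^2)$, with constants independent of $n$. The iterates thus converge to a zero within $O(\|F(x_k)\|)$ of $x_k$. This zero represents $\mathbf 1$, which gives the limit in (8).

The functional $\ell(u)=\sum u_\tau\pi_\tau$ satisfies $\ell(u*v)=\ell(u)\ell(v)$ and $\ell(e_\bullet)=h$. Hence $\ell(\xi_k)=q_k$, and the inequality in (8) follows from $0\le\xi_{k,\tau}\le1$. If $u$ and $v$ have integer coefficients, then so do $u*u$ and $2u*v$. In the stated equality cases every $\xi_{k,\tau}$ is therefore zero or one.

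Let $h>1/4$. Since $\sum\pi_\tau=\infty$, there is a first point $w$ with $\|w\|^2\ge1/2$ at which the formal method takes a Jacobian. Up to that point Lemma 3(1) applies, and at that point Lemma 3(2) applies. By (6), every $x\in\mathcal H$ satisfies

$$\|e_\bullet+x*x-x\|\ge\sqrt{h+\|x\|^4}-\|x\|\ge r(h). \qquad ∎$$

Part 2 makes no assertion about the iterates after the breakdown. Its residual bound holds for any fixed finite scheme that starts from $b$ and uses linear combinations with fixed coefficients, evaluations of $\mathcal B$, and solves with Jacobians at computed points. For $h>1/4$, such a scheme either meets an asymptotically singular matrix or leaves a residual of at least $r(h)-o(1)$. Raising the order or introducing fixed damping factors does not avoid this alternative.

## 4. An inexact approach

We return to (1), with arbitrary $A$ and $c$. The obstacle to progress is a residual concentrated on left singular vectors with small singular values. A step of squared length $t$ in the null space does not change the linearized residual. It does add independent noise to the Jacobian, and this moves the residual away from those singular vectors. The gain is of order $t$, while the new squared residual is of order $t^2$.

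Fix $\delta=10^{-3}$ and a sufficiently small absolute constant $\theta>0$.

> **Algorithm 4.1: Inexact method with null space steps**
>
> Set $x_0=0$, $W_0=\mathbb R^N$, $R_0=\delta/\|c\|^2$ and $L=\lceil30\theta^{-1}\log N\rceil$.
>
> **for** $k=0,\dots,L-1$ **do**
>
> 1. Set $f_k=F(x_k)$, $J_k=F'(x_k)|_{W_k}$, $p_k=N-n-k$ and $K_k(z)=(J_kJ_k^T+zI)^{-1}$.
> 2. Find $z_k>0$ with $\operatorname{tr}K_k(z_k)+p_k/z_k=R_kz_k$. Call the common value $\Theta_k$.
> 3. Set $t_k=\theta/\Theta_k$ and $d_k=-J_k^TK_k(z_k)f_k$.
> 4. Choose $v_k\in\ker J_k$ so that $s_k=4\theta d_k+v_k$ has $\|s_k\|^2=t_k$. Stop with failure if this is impossible.
> 5. Set $x_{k+1}=x_k+s_k$, $W_{k+1}=W_k\cap s_k^\perp$ and $R_{k+1}=e^\theta R_k$.
>
> **end**
>
> **for** $k\ge L$ **do** $x_{k+1}=x_k-F'(x_k)^+F(x_k)$.

The equation in step 2 has a unique solution, since its left side decreases and its right side increases. The direction of $v_k$ is chosen by any fixed measurable rule depending on $J_k$ and $W_k$. The quantities in steps 1 and 2 are also defined for $k=L$. Put

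$$H_k=J_kJ_k^T,\qquad T_k=\operatorname{tr}K_k(z_k),\qquad a_k=T_k/\Theta_k\le1,\qquad E_k=z_kf_k^TK_k(z_k)f_k.$$

Step 2 gives

$$p_k\le p_k+z_kT_k=z_k\Theta_k=R_kz_k^2\le N. \tag{9}$$

We will show that the algorithm maintains

$$R_kE_k\le\delta. \tag{10}$$

This holds for $k=0$, because $E_0\le\|c\|^2$.

The steps are mutually orthogonal, so Lemma 1(b) applies. Given the past, $B(s_k,s_k)=t_kg_k$ with $g_k$ standard normal. The increment $2B(s_k,\cdot)|_{W_{k+1}}$ is independent of $g_k$ and has independent normal entries of variance $2t_k$. The sequence $(W_k,f_k,J_k)$ can therefore be realized as

$$f_{k+1}=f_k+J_ks_k+t_kg_k,\qquad J_k=(A+Z(\tau_k))|_{W_k},\qquad \tau_k=2\sum_{i<k}t_i. \tag{11}$$

Here $Z$ is an $n\times N$ matrix of independent standard Brownian motions, independent of the $g_k$.

In the next three lemmas we drop the index $k$ and mark the next iteration by a subscript $+$. We assume (10) and $p\ge300$. Probabilities are conditional on the past.

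**Lemma 4.** *Step 4 succeeds. Let $\bar f=f+Js$ and $\bar H=H-Jss^TJ^T/t$. Then*

$$K(\zeta)\preceq(\bar H+\zeta I)^{-1}\preceq e^{0.02\theta}K(\zeta)\qquad(\zeta>0), \tag{12}$$

$$\zeta\,\bar f^TK(\zeta)\bar f\le E\qquad(z\le\zeta\le(1+8\theta)z). \tag{13}$$

**Proof.** We have $\|d\|^2\le f^TK(z)f=E/z\le\delta/\Theta$. Hence $\|4\theta d\|^2\le0.016\,\theta t<t$. Since $d\perp\ker J$ and $\dim\ker J\ge p$, the vector $v$ exists.

As $Js=4\theta Jd$, we also get $(1-0.016\theta)H\preceq\bar H\preceq H$. This gives (12).

Let $\mu$ be an eigenvalue of $H$, and write $y=\mu/(\mu+z)$ and $\zeta=(1+\epsilon)z$. The corresponding component of $\bar f$ is $1-4\theta y$ times that of $f$. For $0\le\epsilon\le8\theta$,

$$(1-4\theta y)^2\frac{\zeta}{\mu+\zeta}\le(1-4\theta y)^2(1+\epsilon y)\frac z{\mu+z}\le\frac z{\mu+z}.$$

Summing over the components gives (13). ∎

The next lemma is the main estimate. It shows that the noise in the Jacobian acts like additional regularization, up to a controlled factor.

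**Lemma 5.** *Let $M\succeq0$ and $\hat z\in[e^{-\theta}z,e^{2\theta}z]$ be determined by the past. Put $\zeta=\hat z+(1.9+2a)\theta z$. Then $z\le\zeta\le(1+8\theta)z$, and*

$$\operatorname{tr}\big(MK_+(\hat z)\big)\le e^{(2a+0.12)\theta}\operatorname{tr}\big(MK(\zeta)\big) \tag{14}$$

*with probability at least $1-4e^{-\gamma_1p}$, where $\gamma_1>0$ depends only on $\theta$.*

**Proof.** The bounds on $\zeta$ hold for small $\theta$. We may assume $M\ne0$.

For $0\le\tau\le2t$, let $Y(\tau)$ be the Brownian path in (11) from $J|_{W_+}$ to $J_+$. It has $n+p-1$ columns, and $Y(0)Y(0)^T=\bar H$. Define

$$\beta=(0.95+a)z\Theta=p+2zT-0.05z\Theta,\qquad \lambda(\tau)=\zeta-\beta\tau.$$

Then $\lambda(2t)=\hat z$, and $\lambda\ge0.99z$ throughout. Put $G=(YY^T+\lambda I)^{-1}$, $S=\operatorname{tr}G$ and $d\Xi=dY\,Y^T+Y\,dY^T$. The Itô rules give

$$d(YY^T)=d\Xi+(n+p-1)I\,d\tau,$$

$$d\Xi\,G\,d\Xi=\big(\operatorname{tr}(Y^TGY)I+S\,YY^T+2YY^TG\big)d\tau.$$

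Substituting $YY^T=G^{-1}-\lambda I$ in Itô's formula for the inverse, we obtain

$$dG=-G\,d\Xi\,G+\big[SG-(p-3+2\lambda S-\beta)G^2-2\lambda G^3\big]d\tau. \tag{15}$$

Let $\varphi=\operatorname{tr}(MG)$. Its martingale differential is $-2\langle GMGY,dY\rangle$, and

$$\|GMGY\|_F\le\|G^{1/2}\|\,\|G^{1/2}MG^{1/2}\|_F\,\|G^{1/2}Y\|\le\lambda^{-1/2}\varphi.$$

The martingale part of $\log\varphi$ thus has total quadratic variation at most $8t/(0.99z)$. By (9) this is at most $9\theta/p$. By the exponential martingale inequality, the martingale part stays in $[-0.08\theta,0.08\theta]$ except with probability $2e^{-\gamma_1p}$. We impose this event both for the given $M$ and for $M=I$.

Stop the process if $S$ leaves $[0.99T,1.01T]$. By (12), $S(0)=(1+O(\theta))T$. Before stopping, (15) and $G\preceq I/\lambda$ show that the drift of $\log S$ is $O(\Theta)$ in absolute value. So $\log S$ changes by $O(\theta)$ in time $2t=2\theta/\Theta$. The constants are absolute, and for small $\theta$ the process is therefore never stopped.

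Consequently,

$$p-3+2\lambda S-\beta\ge0.05z\Theta-0.04zT-3\ge0.01p-3\ge0.$$

The drift in (15) is then $\preceq SG$, so that

$$\log\varphi(2t)-\log\varphi(0)\le2.02\,tT+0.08\theta\le(2a+0.1)\theta.$$

Bounding $\varphi(0)$ by (12) proves (14). ∎

**Lemma 6.** *With probability at least $1-10e^{-\gamma_2p}$ we have $R_+E_+\le\delta$. Here $\gamma_2>0$ depends only on $\theta$.*

**Proof.** Take $\hat z=e^{2\theta}z$. Lemma 5 with $M=I$ gives $\operatorname{tr}K_+(\hat z)\le e^{3\theta}T$. Hence

$$\operatorname{tr}K_+(\hat z)+(p-1)/\hat z\le e^{3\theta}\Theta=R_+\hat z,$$

which shows that $z_+\le\hat z$. The matrix $\lambda K_+(\lambda)$ increases with $\lambda$. With $Q=\hat zK_+(\hat z)\preceq I$, it follows that

$$E_+\le f_+^TQf_+=\bar f^TQ\bar f+2t\,g^TQ\bar f+t^2g^TQg. \tag{16}$$

For the first term, apply Lemma 5 with $M=\bar f\bar f^T$, and then (13). Since $\hat z/\zeta=\exp(-(1.9+2a)\theta+O(\theta^2))$,

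$$\bar f^TQ\bar f\le e^{(2a+0.12)\theta}\,\frac{\hat z}{\zeta}\,E\le e^{-1.7\theta}\,\frac\delta R.$$

The vector $g$ is independent of $Q$ and $\bar f$. By (9), $t^2=\theta^2/(Rz\Theta)\le\theta^2/(Rp)$. The second term of (16) is therefore normal with variance at most $4\theta^2\delta/(R^2p)$. It exceeds $0.1\theta\delta/R$ with probability at most $e^{-\delta p/800}$.

For $0\preceq Q\preceq I$, the bound $g^TQg\le2\operatorname{tr}Q+3p$ fails with probability at most $e^{-p}$ [10, Lemma 1]. Here $\operatorname{tr}Q\le e^{5\theta}zT$, so the third term is at most $3t^2z\Theta=3\theta^2/R$. Altogether,

$$E_+\le\big(e^{-1.7\theta}+0.1\theta+3\theta^2/\delta\big)\frac\delta R\le e^{-\theta}\frac\delta R$$

for small $\theta$. ∎

Thus $E_k$ has a geometrically decreasing bound. To conclude that a zero is near, we must also control the Jacobian.

**Lemma 7.** *Let $L<N-n$. Except with probability $O(N^62^{-(N-n)})$, every iterate with $1\le k\le L$ that the algorithm reaches satisfies*

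$$z_kT_k\le k+8\theta^{-1}N^3e^{-k\theta/2}. \tag{17}$$

**Proof.** By (9), $R_k\le\Theta_k^2\le NR_k$ and $z_k^2\le N/R_k$. Therefore

$$t_k\le\sqrt N\,t_0,\qquad 2t_0\le\tau_k\le2N^2t_0,\qquad z_k\le\theta^{-1}Nt_0e^{-k\theta/2}. \tag{18}$$

The number $t_0$ is deterministic. Put $\epsilon^2=t_0/(8N)$ and fix $\tau\ge2t_0$.

If $\sigma_{\min}(A+Z(\tau))\le2\epsilon$, then some row lies within $2\epsilon\sqrt n$ of the span of the others. Its component orthogonal to that span has at least $N-n$ independent normal coordinates of variance $\tau$. Whatever its mean, each coordinate has absolute value at most $2\epsilon\sqrt n$ with probability at most $2\epsilon\sqrt{n/\tau}\le1/2$. So the event has probability at most $n2^{-(N-n)}$.

Cover $[2t_0,2N^2t_0]$ by a grid with spacing $\epsilon^2/(2N^2)$. It has $O(N^5)$ points. Consider the first time in this interval at which $\sigma_{\min}\le\epsilon$. By the strong Markov property and Markov's inequality, with probability at least $1/2$ the matrix at the next grid point is within Frobenius distance $\epsilon$. Hence $\sigma_{\min}(A+Z(\tau))>\epsilon$ on the whole interval, except with the stated probability.

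On this event, all but $k$ eigenvalues of $H_k$ exceed $\epsilon^2$, because $W_k$ has codimension $k$. Thus $z_kT_k\le k+nz_k/\epsilon^2$, and (18) gives (17). ∎

**Theorem 2.** *There are absolute constants $\theta,\gamma,C>0$ with the following property. Assume the Standard Assumptions 1, $N\ge2$ and*

$$N-n\ge C\log N.$$

*Then, with probability at least $1-e^{-\gamma(N-n)}$, Algorithm 4.1 does not fail and converges to a real zero $x^*$ of $F$. With $L=\lceil30\theta^{-1}\log N\rceil$,*

$$\|x_{L+i}-x^*\|\le\|c\|^{1/2}N^{-2^i},\qquad i=0,1,2,\dots. \tag{19}$$

**Proof.** Fix $\theta$ as required by Lemmas 4–6. Take $C$ so large that, for all $k\le L$,

$$p_k\ge\max\{300,\ (N-n)/2,\ 100(L+2)/\theta\}.$$

By increasing $C$ we may also assume that $N$ exceeds any given absolute constant.

At each iteration we impose the event of Lemma 6, and the event of Lemma 5 with $M=I$ and $\hat z=e^{-\theta}z_k$. We also impose (17). For large $C$, the total failure probability is at most $\frac12e^{-\gamma(N-n)}$ for some $0<\gamma\le1/2$. On the remaining event no step fails, and (10) holds up to $k=L$.

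Let $L_1=\lceil8\theta^{-1}\log N\rceil$. For $L_1\le k\le L$, inequality (17) gives $z_kT_k\le L+1$, so that $a_k\le\theta/100$. For $L_1\le k<L$, (9) gives

$$\frac{z_{k+1}^2}{z_k^2}\ge e^{-\theta}\,\frac{p_k-1}{p_k+L+1}\ge e^{-2\theta}.$$

By (14) and $\zeta\ge z_k$, it follows that

$$T_{k+1}\le\operatorname{tr}K_{k+1}(e^{-\theta}z_k)\le e^{\theta/5}T_k.$$

On the other hand, (9) gives $z_L\le2e^{-\theta(L-L_1)/2}z_{L_1}$. Since $L-L_1\ge20\theta^{-1}\log N$,

$$z_LT_L\le2(L+1)e^{-0.3\theta(L-L_1)}\le N^{-5}. \tag{20}$$

Inequalities (10) and (20) concern only $(W_k,f_k,J_k)$, so they hold with the same probability for the original system. We add the event $\|B\|\le C_0\sqrt N$ from Lemma 1. The rest of the proof is deterministic.

By (20), every eigenvalue of $H_L$ exceeds $z_L$, so $H_L^{-1}\preceq2K_L(z_L)$. Also $F'(x_L)F'(x_L)^T\succeq H_L$. Write $\Delta_i$ for the length of the Newton step at $x_{L+i}$, and put $m_i=\|F'(x_{L+i})^+\|$. Then

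$$m_0^2\le2T_L,\qquad \Delta_0^2\le2E_L/z_L\le2\delta/\Theta_L\le2\delta z_L.$$

The numbers $\omega_i=\|B\|m_i\Delta_i$ therefore satisfy $\omega_0\le C_0N^{-2}\le1/(2N)$.

After a Newton step $s$ the residual is $B(s,s)$, and the Jacobian has changed by at most $2\|B\|\|s\|$. As long as $\omega_i\le1/10$, the Jacobian keeps full row rank, and

$$m_{i+1}\le\frac{m_i}{1-2\omega_i},\qquad \Delta_{i+1}\le\frac{\omega_i\Delta_i}{1-2\omega_i},\qquad \omega_{i+1}\le2\omega_i^2.$$

By induction, $2\omega_i\le N^{-2^i}$ and $\Delta_i\le N^{1-2^i}\Delta_0$. The iterates converge to a zero $x^*$, and $\|x_{L+i}-x^*\|\le2\Delta_i$. Finally, $\Theta_L\ge R_L^{1/2}$ gives $\Delta_0^2\le\|c\|N^{-15}$, and (19) follows. ∎

**Corollary 1.** *Consider $n\ge1$ quadratic forms $\sum_{a,b}\beta_{iab}x_ax_b$ in $N+1$ real variables, with independent standard normal coefficients. Let $N>n$ and $N-n\ge C\log N$. With probability at least $1-e^{-\gamma(N-n)}$, $O(\log N)$ iterations produce a point from which Newton's method converges quadratically to a nontrivial common real zero.*

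**Proof.** Set the last variable equal to one. This gives (1) with $(A,c)$ independent of $B$, and $c\ne0$ almost surely. Apply Theorem 2 conditionally on $(A,c)$. ∎

An iteration needs one value of $F$, one Jacobian, one singular value decomposition and the root of one monotone scalar equation. Counted in the usual way, the matrix work is $O(N^3)$ operations per iteration. For $n\ge N/2$, the matrix work up to $x_L$ is thus within a factor $O(\log N)$ of reading the coefficients.

## 5. Numerical illustration and remarks

Table 1 evaluates the limit (8) after one iteration, for $h=0.2$. The entries are computed from the formula and are not simulations. For Halley's method, the tree obtained by attaching $i$ leaves in succession to $[\bullet,\bullet]$ has coefficient $2^{-i}$ and weight $h^2(2h)^i$. The limit is therefore

$$q^*-h-h^2\Big(\frac2{1-h}-\frac1{1-h/2}\Big).$$

The other entries are $q^*-q_1$.

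**Table 1.** Limit of $\|x_1-x^*\|^2$ for $h=0.2$. SH denotes super-Halley.

| Newton | Chebyshev | Halley | Modified SH, $j=2$ | Modified SH, $j=3$ | SH |
|---|---|---|---|---|---|
| 0.0764 | 0.0364 | 0.0208 | 0.0204 | 0.0140 | 0.0097 |

This ranking is consistent with the one observed in [14] on the Broyden banded function.

Algorithm 4.1 gives up one direction in each iteration, and the proof uses spare directions to compensate. For a square system, Theorem 2 therefore only yields a point satisfying all but $O(\log n)$ of the equations. We have not proved that the remaining equations can be satisfied at similar cost. The analysis assumes exact arithmetic, and its constants have not been chosen for practical use.

## References

[1] Z.D. Bai, Circular law, Ann. Probab. 25 (1997) 494–529.

[2] Z.D. Bai, Y.Q. Yin, Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang, Probab. Theory Related Fields 73 (1986) 555–569.

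[3] M. Bayati, M. Lelarge, A. Montanari, Universality in polytope phase transitions and message passing algorithms, Ann. Appl. Probab. 25 (2015) 753–822.

[4] C. Beltrán, L.M. Pardo, Fast linear homotopy to find approximate zeros of polynomial systems, Found. Comput. Math. 11 (2011) 95–129.

[5] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, Comm. Math. Phys. 325 (2014) 333–366.

[6] J. Esparza, S. Kiefer, M. Luttenberger, Newtonian program analysis, J. ACM 57 (2010), Article 33.

[7] G. Gundersen, T. Steihaug, On large-scale unconstrained optimization problems and higher order methods, Optim. Methods Softw. 25 (2010) 337–358.

[8] J.M. Gutiérrez, M.A. Hernández, A family of Chebyshev–Halley type methods in Banach spaces, Bull. Austral. Math. Soc. 55 (1997) 113–130.

[9] P. Lairez, Rigid continuation paths I. Quasilinear average complexity for solving polynomial systems, J. Amer. Math. Soc. 33 (2020) 487–526.

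[10] B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, Ann. Statist. 28 (2000) 1302–1338.

[11] A. Montanari, E. Subag, On Smale's 17th problem over the reals, arXiv:2405.01735, 2024.

[12] A. Montanari, E. Subag, Tight Lipschitz hardness for solving random polynomial equations, arXiv:2611.28390, 2026.

[13] P. von Soosten, S. Warzel, Random characteristics for Wigner matrices, Electron. Commun. Probab. 24 (2019).

[14] T. Steihaug, S. Suleiman, Rate of convergence of higher order methods, Appl. Numer. Math., doi:10.1016/j.apnum.2011.06.016.

[15] E. Subag, Following the ground states of full-RSB spherical spin glasses, Comm. Pure Appl. Math. 74 (2021) 1021–1044.
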